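\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec,indentfirst}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\K}{\mathcal{K}_{m,T}}
\newcommand{\tK}{\widetilde{\mathcal{K}}_{m,T}}
\newcommand{\ho}{\widehat{\omega}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}
\title{\bf\Large A Short Proof of the Limit Theory of the Revised BDS Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{MR Subject Classification: Primary 62G10; Secondary 62E20.}
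\footnotetext{Keywords: BDS test, correlation integral, Hoeffding projection,
second-order variance.}}

\begin{center}
\begin{minipage}{135mm}
{\bf\small Abstract}.\hskip 2mm {\small
The revised BDS (RBDS) test of Luo, Bai, Hu and Wang is a test of the hypothesis
that a sequence of length $T$ is i.i.d. Its theory consists of the exact mean of
the correlation integral, variance formulas with error $O(T^{-3})$, and a central
limit theorem. We give a short proof of all three for every embedding dimension.
Hoeffding's projection is subtracted from every pair of histories, overlapping or
not, after which any product containing an isolated history has mean zero. This
rule gives one explicit covariance formula, and both variances are read off from
it. The only result quoted, apart from Slutsky's theorem, is the central limit
theorem for sums of finitely dependent variables. We also show that the original
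statement needs two amendments: a coefficient in its variance is misprinted, and
asymptotic normality holds if and only if the usual non-degeneracy condition does.}
\end{minipage}
\end{center}

\section{Introduction}

Checking a time series model often comes down to deciding whether a sequence is
independent and identically distributed. A standard tool for this is the BDS test
of Brock et al.\ (1996), which is built on the correlation integral of Grassberger
and Procaccia (1983). It needs no moment assumptions, but its normal approximation
is poor in samples of a few hundred observations; see Kanzler (1999).

To correct this, Luo et al.\ (2020) studied the part of the correlation integral
that comes from non-overlapping histories. Luo et al.\ (2024) then treated the whole
correlation integral and proposed the RBDS test, which estimates the exact null mean
and keeps the terms of order $T^{-2}$ in the variance. Their main result is their
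Theorem 4.1, which rests on their Theorem 3.1. The proof separates overlapping from
non-overlapping pairs, imports the variance of the second group from the earlier
paper, and finds the cross term by a case analysis. It then expands the variance of
the linearized test statistic into ten terms and treats them in turn.

There is also a general theory of U-statistics of dependent observations, based on
the projection of Hoeffding (1948). Sen (1963) proved asymptotic normality for
finitely dependent sequences, and Denker and Keller (1983) for mixing sequences.
Janson (2023) covers asymmetric and constrained statistics, and Tsyawo (2026)
covers non-stationary data. Such theorems yield the normal limit of the correlation
integral and the leading term of its variance. They do not supply the terms of order
$T^{-2}$, which distinguish the RBDS test from the BDS test. For those terms we know
of no derivation other than that of Luo et al.\ (2020, 2024).

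In this paper we obtain the normal limit and the second-order terms from the same
argument, without quoting any of these results. Three things make it short. First,
we subtract the same projection from all pairs of histories, so that the correlation
integral is never split and one vanishing rule disposes of most terms. Second, we
compute the covariance of two correlation integrals of arbitrary dimensions. The main
estimator in the centering is itself a correlation integral, so no further variance
has to be computed. Third, a symmetry argument shows that the other estimators change
the variance by only $O(T^{-3})$, which removes seven of the ten terms at once. The
projection and its use under finite dependence are due to Hoeffding and Sen. The
statistic, its linearization, the formula for the mean and the description of moments
by chains are due to Luo et al.\ (2024).

Section 2 fixes the notation and recalls the BDS test. Sections 3 and 4 state the
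results for the correlation integral and for the RBDS test. Section 5 deduces the
statements of Luo et al.\ (2024) with their own normalizing constants, and explains
the two amendments that they need. Section 6 concludes. The two theorems are proved
in the appendixes.

\section{The BDS test}

\subsection{Notation}

Let $\{u_t\}_{t\in\mathbb Z}$ be i.i.d.\ real random variables, of which
$u_1,\dots,u_T$ are observed. The distance $\epsilon>0$ and the dimensions $m,p\ge1$
are fixed, and $T\to\infty$. Put $T_m=T-m+1$, $N=\binom{T_m}{2}$ and
\[
H_{x,y}=\mathbf 1\{|u_x-u_y|<\epsilon\},\qquad g(z)=P(|z-u_1|<\epsilon).
\]
The set $J_t^m=\{t,\dots,t+m-1\}$ is called a \emph{window}. For $l\ge0$ and
$S\subseteq\{0,\dots,l\}$ let
\[
\omega_l(S)=\E\Big[\prod_{j=1}^{l}H_{j-1,j}\prod_{j\in S}g(u_j)\Big],\qquad
\omega_l=\omega_l(\emptyset).
\]
The parameters $\omega_l^r$, $\eta_l^{l-1}$ and $\xi_l^\kappa$ of Luo et al.\ (2024)
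are of this form, and $\omega_l$ is their $\omega_l^0$. We have $\omega_1=\E g(u_1)$
and $\omega_2=\E g(u_1)^2$. Also $\omega_1>0$, because some interval shorter than
$\epsilon$ has positive probability. Put
\[
\delta=\omega_2-\omega_1^2=\Var\, g(u_1),\qquad \lambda=m\omega_1^{m-1}.
\]

For a finite graph $\Gamma$ on the integers, let $X_\Gamma$ be the product of
$H_{x,y}$ over its edges. Then $\omega_l(S)=\E X_\Gamma$, where $\Gamma$ is a chain of
$l$ edges with a new leaf attached at each vertex in $S$. The estimator $\ho_l(S)$ is
the average of $X_{\Gamma'}$ over all copies $\Gamma'$ of $\Gamma$ in $\{1,\dots,T\}$.
Only a proportion $O(T^{-1})$ of the pairs of copies share a vertex, so
\begin{equation}\label{cons}
\E\big[\ho_l(S)-\omega_l(S)\big]^2=O(T^{-1}).
\end{equation}

We use the following theorem of Hoeffding and Robbins (1948). \emph{If $\{Z_t\}$ is
strictly stationary, bounded, centered and $(m-1)$-dependent, then}
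\begin{equation}\label{HR}
T^{-1/2}\sum_{t=1}^TZ_t\toD N\Big(0,\sum_{|a|<m}\E Z_0Z_a\Big).
\end{equation}

\subsection{The BDS test}

The correlation integral is
\[
C_{m,T}=\frac1N\sum_{1\le t<s\le T_m}X^m_{t,s},\qquad
X^m_{t,s}=\prod_{j=0}^{m-1}H_{t+j,s+j}.
\]
In particular $C_{1,T}=\ho_1$. The BDS test compares $C_{m,T}$ with $\ho_1^{\,m}$.
With $\rho=\delta/\omega_1^2$, the two constants of its first-order theory are
\begin{align*}
v_m^2&=4\omega_1^{2m}\sum_{|a|<m}\big[(1+\rho)^{m-|a|}-1\big],\\
V_m^2&=v_m^2-4\lambda^2\delta
 =4\omega_1^{2m}\sum_{|a|<m}\big[(1+\rho)^{m-|a|}-1-(m-|a|)\rho\big].
\end{align*}
The last equality uses $\sum_{|a|<m}(m-|a|)=m^2$. If $\delta>0$, the binomial theorem
shows that $v_m^2>0$ for $m\ge1$ and $V_m^2>0$ for $m\ge2$.

\section{The Asymptotic Theory of the Correlation Integral}

For all $t<s$, whether or not $J_t^m$ and $J_s^m$ overlap, define the centered variables
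\[
G_t^m=\prod_{x\in J_t^m}g(u_x)-\omega_1^m,\qquad
R^m_{t,s}=X^m_{t,s}-\E X^m_{t,s}-G_t^m-G_s^m .
\]
Each $t$ belongs to $T_m-1$ pairs, so
\begin{equation}\label{dec}
C_{m,T}-\E C_{m,T}=L_m+R_m,\qquad
L_m=\frac2{T_m}\sum_{t=1}^{T_m}G_t^m,\qquad R_m=\frac1N\sum_{t<s}R^m_{t,s}.
\end{equation}
The theorem involves three kinds of moments. Each is a product over the connected
components of a graph, by independence.

\smallskip
\emph{Two windows.} Let $n_a=|J_0^m\cap J_a^p|$. A common index contributes $\omega_2$
and any other index contributes $\omega_1$, so
\[
\gamma_{m,p}(a):=\E G_0^mG_a^p=\omega_2^{n_a}\omega_1^{m+p-2n_a}-\omega_1^{m+p}.
\]

\emph{A pair and a window.} For $k\ge1$ write $m=hk+i$ with $0\le i<k$. The edges
$\{x,x+k\}$ of $X^m_{0,k}$ divide $J_0^{m+k}$ into the chains $j,j+k,\dots,j+l_jk$,
$0\le j<k$, where $l_j=h+1$ for $j<i$ and $l_j=h$ otherwise. With
$S_j=\{0\le x\le l_j: j+xk\in J_r^p\}$, this gives
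\begin{align*}
W_m(k)&:=\E X^m_{0,k}=\omega_h^{k-i}\omega_{h+1}^{i},\\
Q_{m,p}(k,r)&:=\E\Big[X^m_{0,k}\prod_{x\in J_r^p}g(u_x)\Big]
 =\omega_1^{|J_r^p\setminus J_0^{m+k}|}\prod_{j=0}^{k-1}\omega_{l_j}(S_j).
\end{align*}
For $k\ge m$ we have $W_m(k)=\omega_1^m$.

\smallskip
\emph{Two pairs.} Let $P_{m,p}(a,b):=\E X^m_{t,s}X^p_{t+a,s+b}$, where
$J_t^m\cup J^p_{t+a}$ is disjoint from $J_s^m\cup J^p_{s+b}$. Put $d=b-a$,
$e_x=\{t+x,s+x\}$ and $f_x=\{t+x,s+x+d\}$. The edges present are the $e_x$ with
$x\in J_0^m$ and the $f_x$ with $x\in J_a^p$. If $d=0$, then $e_x=f_x$ and
$P_{m,p}(a,a)=\omega_1^{m+p-n_a}$. If $d\ne0$, two present edges meet exactly when they
are neighbors in one of the lists
\[
\dots,e_x,\ f_x,\ e_{x+d},\ f_{x+d},\dots\qquad(0\le x<|d|).
\]
So $P_{m,p}(a,b)$ is the product with one factor $\omega_l$ for each maximal run of $l$
present edges.

\smallskip
Dropping the subscripts $m,p$ on the right, set
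\begin{align}
A_{m,p}&=\sum_{k=1}^{m+p-2}\ \sum_{r=1-p}^{k+m-1}
 \big[Q(k,r)-W_m(k)\omega_1^p-\gamma(r)-\gamma(r-k)\big],\label{A}\\
B_{m,p}&=\sum_{a,b=1-p}^{m-1}
 \big[P(a,b)-\omega_1^{m+p}-\gamma(a)-\gamma(b)\big],\label{B}\\
\Sigma_{m,p}&=\frac4{T_mT_p}\sum_{a=1-p}^{m-1}(T+1-m-p+n_a)\,\gamma(a)
 +\frac{4A_{m,p}+4A_{p,m}+2B_{m,p}}{T^2}.\label{Sigma}
\end{align}

\begin{theorem}\label{T1}
Let $\{u_t\}$ be i.i.d.\ and $m,p\ge1$. Then
\begin{gather}
\mu_m:=\E C_{m,T}=\omega_1^m+\frac1N\sum_{k=1}^{m-1}(T_m-k)
 \big[W_m(k)-\omega_1^m\big],\label{mean}\\
\Cov(C_{m,T},C_{p,T})=\Sigma_{m,p}+O(T^{-3}).\label{cov}
\end{gather}
Put $\sigma_m^2=\Sigma_{m,m}$. If $\delta>0$, then $T\sigma_m^2\to v_m^2>0$ and
\[
\frac{C_{m,T}-\mu_m}{\sigma_m}\toD N(0,1).
\]
\end{theorem}

See Appendix A for the proof.

\begin{remark}
The sum $B_{m,m}$ accounts for two pairs of distant histories that meet at both ends.
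This contribution belongs to the variance which Luo et al.\ (2024) import from
Luo et al.\ (2020). Here it is derived along with the rest.
\end{remark}

\section{The Revised BDS (RBDS) Test}

Let $m\ge2$, $\omega=(\omega_1,\dots,\omega_m)$ and $\ho=(\ho_1,\dots,\ho_m)$.
Formula \eqref{mean} reads $\mu_m=F_T(\omega)$, where
\begin{equation}\label{F}
F_T(w)=w_1^m+\big(\text{a polynomial of bounded degree with coefficients }O(T^{-1})\big).
\end{equation}
The RBDS test estimates $\mu_m$ by $\mu_{m,T}=F_T(\ho)$. Its numerator, and the
linearization of that numerator, are
\[
\K=C_{m,T}-\mu_{m,T},\qquad
\tK=C_{m,T}-\mu_m-\sum_{l=1}^m\partial_lF_T(\omega)\,(\ho_l-\omega_l).
\]
The second is equation (26) of Luo et al.\ (2024). As in their Appendix B, it is the
variance of $\tK$ that is expanded to second order.

\begin{theorem}\label{T2}
Let $\{u_t\}$ be i.i.d., let $m\ge2$, and put
\begin{equation}\label{nu}
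\nu_m^2=\Sigma_{m,m}-2\lambda\Sigma_{m,1}+\lambda^2\Sigma_{1,1}.
\end{equation}
Then $\Var\,\tK=\nu_m^2+O(T^{-3})$. If $\delta>0$, then $T\nu_m^2\to V_m^2>0$ and
\[
\frac{C_{m,T}-\mu_{m,T}}{\nu_m}\toD N(0,1).
\]
\end{theorem}

See Appendix B for the proof.

\begin{remark}
As an example take $m=2$, and write $\xi=\omega_2(\{1\})$, $\phi=\omega_2(\{0,1\})$.
Then \eqref{A} and \eqref{B} give $A_{1,1}=0$ and
\begin{align*}
A_{1,2}&=\omega_3-\omega_1^3-2\omega_1\delta,\qquad
A_{2,1}=2\omega_3+\xi-3\omega_1\omega_2-4\omega_1\delta,\\
A_{2,2}&=2\omega_1\omega_3+2\phi-4\omega_1^2\omega_2-8\omega_1^2\delta-\delta^2,\\
B_{1,1}&=\omega_1-\omega_1^2-2\delta,\qquad
B_{2,1}=2\omega_1^2+2\omega_3-4\omega_1^3-8\omega_1\delta,\\
B_{2,2}&=\omega_1^2+2\omega_1^3+4\omega_4+2\omega_2^2-9\omega_1^4
 -24\omega_1^2\delta-6\delta^2 .
\end{align*}
Hence, up to $O(T^{-3})$,
\[
\nu_2^2=\frac{4\delta^2}{T}+\frac2{T^2}\big[\omega_1^2-2\omega_1^3-17\omega_1^4
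+44\omega_1^2\omega_2-6\omega_2^2-24\omega_1\omega_3+4\omega_4+8\phi-8\omega_1\xi\big].
\]
\end{remark}

\begin{corollary}\label{Cor}
Let $\{u_t\}$ be i.i.d., $m\ge2$ and $\delta>0$. Let $\nu_{m,T}^2$ be \eqref{nu}
evaluated at consistent estimators of the $\omega_l(S)$, for example the $\ho_l(S)$.
Then $P(\nu_{m,T}^2>0)\to1$ and
\[
\frac{C_{m,T}-\mu_{m,T}}{\nu_{m,T}}\toD N(0,1).
\]
\end{corollary}

\begin{proof}
By \eqref{Sigma}, $T\nu_m^2$ is a polynomial of bounded degree in finitely many
$\omega_l(S)$, with bounded coefficients. Hence $T\nu_{m,T}^2-T\nu_m^2\to0$ in
probability. Now apply Theorem \ref{T2} and Slutsky's theorem.
\end{proof}

\section{Comparison with the Original Statements}

Nothing in this section is needed for the proofs of Theorems \ref{T1} and \ref{T2}.
Equation numbers of Luo et al.\ (2024) refer to the arXiv version.

\subsection{The normalizing constants}

By Slutsky's theorem, the normal limits above persist with other constants in place of
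$\sigma_m$ and $\nu_m$ exactly when $T$ times their squares tend to $v_m^2$ and $V_m^2$.
We check this for the constants of Luo et al.\ (2024), which we call $\sigma_*$ and
$\nu_*$. The other new symbols in this subsection are theirs.

Their equation (23) is $\sigma_*^2=\breve\sigma_m^2+(N_0/N)^2\widetilde\sigma_m^2$.
Here $N_0$ is the number of pairs with $s-t\ge m$, and $\widetilde\sigma_m^2$ stands
for the asymptotic variance of the average $\widetilde C_{m,T}$ of $X^m_{t,s}$ over
these pairs. Since $|C_{m,T}-\widetilde C_{m,T}|\le1-N_0/N=O(T^{-1})$, formula
\eqref{cov} gives $T\widetilde\sigma_m^2\to v_m^2$. Their expression for
$\breve\sigma_m^2$ has the form $O(T^2)/N^2$. So $T\sigma_*^2\to v_m^2$, and their
Theorem 3.1 follows when $\delta>0$.

Their equation (28) has seven terms. The four with $h$ in the subscript again have the
form $O(T^2)/N^2$. Thus
$\nu_*^2=\sigma_*^2+\sigma_{1,1}^2-\sigma_{m,1}^2+O(T^{-2})$, where
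$T\sigma_{1,1}^2\to4\lambda^2\delta$ and, as printed,
\[
\sigma_{m,1}^2=\frac{2N_0\lambda}{N^2T(T-1)}
\big\{2\lambda\omega_2M_3-\omega_1^{m+1}\,mM_3+O(T^2)\big\},\qquad M_3\sim T^3.
\]
This gives $T\nu_*^2\to V_m^2-4\lambda^2\omega_1^2$, which is never $V_m^2$. The term
$mM_3$ should be $2mM_3$. After this correction
$T\sigma_{m,1}^2\to8\lambda^2\delta$ and $T\nu_*^2\to V_m^2$, so their Theorem 4.1
follows when $\delta>0$. The same limits hold in probability after consistent estimators
are substituted, which gives their Corollary 4.1.

For accuracy to order $T^{-2}$ one should use \eqref{nu}, since the printed lower-order
terms also contain slips. For instance, the leading coefficient of the printed
$\sigma^2_{m,h}$ is twice that of $\sigma^2_{1,h}$, whereas by \eqref{orth} below the
quantities they represent differ by $O(T^{-3})$.

\subsection{The non-degeneracy condition}

The condition $\delta>0$ is not stated in Luo et al.\ (2024). It excludes no case in
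which their conclusions hold.

\begin{proposition}
If $\delta=0$, then neither $C_{m,T}-\mu_m$ $(m\ge1)$ nor $\K$ $(m\ge2)$ converges in
law to $N(0,1)$ under any deterministic scaling.
\end{proposition}

\begin{proof}
The set $U=\{z:g(z)=\omega_1\}$ has probability one. It is bounded, because $g$ vanishes
at infinity. For $z\in U$ with $z<\inf U+\epsilon$ we have
$P(u_1<z+\epsilon)=g(z)=\omega_1$. Hence
$U_1=U\cap\bigcap_{z\in U}(-\infty,z+\epsilon)$ has probability $\omega_1$. Any two of
its points are less than $\epsilon$ apart, so $U_1$ carries all the mass within
$\epsilon$ of each of them. Remove $U_1$ and repeat. We obtain $1/\omega_1$ classes of
equal probability such that, almost surely, $H_{x,y}=1$ if and only if $u_x$ and $u_y$
lie in the same class. If $\omega_1=1$, both statistics vanish. So assume $\omega_1<1$.

Now $\omega_l=\omega_1^l$ and $\mu_m=\omega_1^m$. For each word $w$ of $m$ classes, let
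$c_w$ be the number of windows in the sample that spell $w$. Since
$NC_{m,T}=\sum_w\binom{c_w}2$,
\[
(T_m-1)(C_{m,T}-\mu_m)=\Psi_m-(1-\omega_1^m),\qquad
\Psi_m=\sum_w\frac{(c_w-T_m\omega_1^m)^2}{T_m}.
\]
Up to a constant factor, $\Psi_m$ is the serial statistic of Good (1953). By \eqref{HR}
and the Cram\'er--Wold device, $\Psi_m$ and $\Psi_m-\lambda\Psi_1$ converge in law to
quadratic forms in a centered Gaussian vector. The means of these forms are
$1-\omega_1^m$ and $1-\omega_1^m-m\omega_1^{m-1}(1-\omega_1)$. The first is positive,
and so is the second for $m\ge2$. Each form is thus a nonzero linear combination of
independent $\chi_1^2$ variables. Its moment generating function is not everywhere
finite, so it is neither constant nor normal.

Up to additive constants, these forms are the limits of $T(C_{m,T}-\mu_m)$ and $T\K$.
For $T\K$ this follows from \eqref{cons} and \eqref{taylor} below, because here
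$\ho_1-\omega_1=O_P(T^{-1})$. By the convergence of types theorem, no other scaling
gives the limit $N(0,1)$.
\end{proof}

\section{Conclusions}

The null theory of the RBDS test follows from the identity \eqref{dec} and the fact that
an isolated window integrates to zero. These give the covariance formula \eqref{cov}.
The variance of the test is a combination of three instances of that formula, and the
bound that proves the normal limit is part of the same computation. The limit holds
precisely when $\omega_2>\omega_1^2$.

\section{Appendix A}

\begin{proof}[Proof of Theorem \ref{T1}]
There are $T_m-k$ pairs with $s-t=k$, each with mean $W_m(k)$. This gives \eqref{mean}.

Attach to $G_t^m$ the window $J_t^m$, and to $R^m_{t,s}$ the two windows $J_t^m$ and
$J_s^m$. We use the following rule.
\begin{quote}
$(*)$\quad\emph{A product of such variables has mean zero if one of its windows is
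disjoint from all the others.}
\end{quote}
To see this, integrate over the $u_x$ with $x$ in the isolated window. Only one factor
depends on them. If it is a $G$, it integrates to zero. If it is $R^m_{t,s}$ and the
window is, say, $J_s^m$, then $X^m_{t,s}-\E X^m_{t,s}$ integrates to $G_t^m$ and $G_s^m$
integrates to zero. So $R^m_{t,s}$ integrates to zero.

By \eqref{dec}, the covariance in \eqref{cov} equals
$\E L_mL_p+\E R_mL_p+\E L_mR_p+\E R_mR_p$.

\smallskip
\emph{The term $\E L_mL_p$.} Two overlapping windows $J_t^m$ and $J_{t+a}^p$ cover
$m+p-n_a$ consecutive integers. They fit into $\{1,\dots,T\}$ in $T+1-m-p+n_a$ ways.
Hence $\E L_mL_p$ is the first term of \eqref{Sigma}.

\smallskip
\emph{The mixed terms.} By $(*)$, $\E R^m_{t,t+k}G^p_{t+r}$ vanishes unless
$1-p\le r\le k+m-1$. It also vanishes if $k>m+p-2$, because then $J_t^m$ and $J^m_{t+k}$
are disjoint and $J^p_{t+r}$ cannot meet both. For each remaining $(k,r)$ it equals the
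summand of \eqref{A}, by the definition of $R^m_{t,t+k}$, and there are $T+O(1)$ choices
of $t$. Therefore
\[
\E R_mL_p=\frac{2\,[TA_{m,p}+O(1)]}{NT_p}=\frac{4A_{m,p}}{T^2}+O(T^{-3}).
\]
Exchanging $m$ and $p$ gives $\E L_mR_p$.

\smallskip
\emph{The term $\E R_mR_p$.} Consider $\E R^m_{t,s}R^p_{t',s'}$ with $t<s$ and $t'<s'$,
and join two of the four windows when they overlap. There are $O(T)$ quadruples for
which all four are connected, and each contributes $O(1)$. For any other quadruple,
$(*)$ gives zero unless the windows form two overlapping pairs, whose unions are
disjoint intervals. If the pairs are $\{t,s\}$ and $\{t',s'\}$, the two factors are
independent and centered, so we again get zero. The pairing $\{t,s'\}$, $\{s,t'\}$ is
impossible, since $t<s$ and $t'<s'$ would order the two intervals in opposite ways.

There remains the pairing $\{t,t'\}$, $\{s,s'\}$. Here $t'=t+a$ and $s'=s+b$ with
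$1-p\le a,b\le m-1$, and each $(a,b)$ occurs $T^2/2+O(T)$ times. By $(*)$, each of the
two $R$'s is uncorrelated with the two $G$'s that appear in the definition of the other.
Hence
\[
\Cov(X^m_{t,s},X^p_{t',s'})=\gamma_{m,p}(a)+\gamma_{m,p}(b)+\E R^m_{t,s}R^p_{t',s'},
\]
so the last expectation is the summand of \eqref{B}. Dividing by
$\binom{T_m}2\binom{T_p}2$, we obtain
\begin{equation}\label{RR}
\E R_mR_p=\frac{2B_{m,p}}{T^2}+O(T^{-3}).
\end{equation}
This proves \eqref{cov}.

\smallskip
\emph{The normal limit.} For real $\theta$ put
\[
\Delta_\theta=(C_{m,T}-\mu_m)-\theta\,(C_{1,T}-\omega_1).
\]
By \eqref{dec} and \eqref{RR}, $\Delta_\theta$ differs from
$\frac2T\sum_{t=1}^T(G_t^m-\theta G_t^1)$ by $O(T^{-1})$ in $L^2$. The formula for
$\gamma_{m,p}$ gives
\begin{equation}\label{sums}
4\sum_a\gamma_{m,m}(a)=v_m^2,\qquad \sum_a\gamma_{m,1}(a)=\lambda\delta,\qquad
\sum_a\gamma_{1,1}(a)=\delta .
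\end{equation}
So \eqref{HR} yields
\begin{equation}\label{clt}
\sqrt T\,\Delta_\theta\toD N\big(0,\ v_m^2-8\theta\lambda\delta+4\theta^2\delta\big).
\end{equation}
By \eqref{Sigma}, $T\Sigma_{m,p}\to4\sum_a\gamma_{m,p}(a)$, and in particular
$T\sigma_m^2\to v_m^2$. Taking $\theta=0$ finishes the proof.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Theorem \ref{T2}]
By \eqref{cov}, $\Var\,\Delta_\lambda=\nu_m^2+O(T^{-3})$. By \eqref{F},
\[
\tK=\Delta_\lambda-\sum_{l=1}^m\beta_l\,(\ho_l-\omega_l)
\]
with constants $\beta_l=O(T^{-1})$. The sum has variance $O(T^{-3})$ by \eqref{cons}.
The claim about $\Var\,\tK$ therefore follows once we show that
\begin{equation}\label{orth}
\Cov(\Delta_\lambda,\ho_l)=O(T^{-2}).
\end{equation}

Since $\ho_l$ is symmetric in the observations, $\Cov(H_{x,y},\ho_l)$ is the same for
all $x\ne y$ in $\{1,\dots,T\}$. It thus equals $\Cov(C_{1,T},\ho_l)$. So the left side
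of \eqref{orth} is the average of the bounded numbers
\[
\Cov\Big(X^m_{t,s}-\omega_1^{m-1}\sum_{j=0}^{m-1}H_{t+j,s+j},\ X_\Gamma\Big)
\]
over all pairs $t<s$ and all chains $\Gamma$ of $l$ edges in $\{1,\dots,T\}$. Such a
number is zero if $\Gamma$ has no vertex in $J_t^m\cup J_s^m$. It is also zero if
$s-t\ge m$ and $\Gamma$ has exactly one vertex there. Indeed, $\Gamma$ then touches just
one of the $m$ disjoint edges, say $\{t+j,s+j\}$, and both parts of the covariance equal
$\omega_1^{m-1}\Cov(H_{t+j,s+j},X_\Gamma)$. In the remaining cases, either $\Gamma$ has
at least two vertices in $J_t^m\cup J_s^m$, or it has one and $s-t<m$. These cases form
a proportion $O(T^{-2})$ of the total, which proves \eqref{orth}.

Finally, $\K=C_{m,T}-\mu_m-[F_T(\ho)-F_T(\omega)]$, and $\ho,\omega\in[0,1]^m$. By
\eqref{F} there is a constant $c$ such that
\begin{equation}\label{taylor}
|\K-\Delta_\lambda|\le c\,(\ho_1-\omega_1)^2+\frac cT\sum_{l=1}^m|\ho_l-\omega_l| .
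\end{equation}
The right side has mean $O(T^{-1})$ by \eqref{cons}. Hence \eqref{clt} with
$\theta=\lambda$ gives $\sqrt T\,\K\toD N(0,V_m^2)$. By \eqref{Sigma} and \eqref{sums},
$T\nu_m^2\to v_m^2-8\lambda^2\delta+4\lambda^2\delta=V_m^2$, which is positive when
$\delta>0$. The theorem follows.
\end{proof}

\vspace{5mm}\noindent{\bf References}\small
\begin{itemize}
\item[{[1]}] Brock W A, Dechert W D, Scheinkman J A, LeBaron B. \emph{A test for
independence based on the correlation dimension}, Econometric Reviews, 1996, 15(3):
197-235.
\item[{[2]}] Denker M, Keller G. \emph{On U-statistics and v.\ Mises' statistics for
weakly dependent processes}, Z Wahrsch Verw Gebiete, 1983, 64: 505-522.
\item[{[3]}] Good I J. \emph{The serial test for sampling numbers and other tests for
randomness}, Proceedings of the Cambridge Philosophical Society, 1953, 49: 276-284.
\item[{[4]}] Grassberger P, Procaccia I. \emph{Measuring the strangeness of strange
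attractors}, Physica D, 1983, 9(1-2): 189-208.
\item[{[5]}] Hoeffding W. \emph{A class of statistics with asymptotically normal
distribution}, Annals of Mathematical Statistics, 1948, 19: 293-325.
\item[{[6]}] Hoeffding W, Robbins H. \emph{The central limit theorem for dependent
random variables}, Duke Mathematical Journal, 1948, 15: 773-780.
\item[{[7]}] Janson S. \emph{Asymptotic normality for $m$-dependent and constrained
U-statistics, with applications to pattern matching in random strings and permutations},
Advances in Applied Probability, 2023, 55; arXiv:2106.09401.
\item[{[8]}] Kanzler L. \emph{Very fast and correctly sized estimation of the BDS
statistic}, 1999, SSRN 151669.
\item[{[9]}] Luo W, Bai Z, Hu J, Wang C. \emph{Revised BDS test}, 2024, arXiv:2403.05411.
\item[{[10]}] Luo W, Bai Z, Zheng S, Hui Y. \emph{A modified BDS test}, Statistics \&
Probability Letters, 2020, 164: 108794.
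\item[{[11]}] Sen P K. \emph{On the properties of U-statistics when the observations are
not independent. I}, Calcutta Statistical Association Bulletin, 1963, 12: 69-92.
\item[{[12]}] Tsyawo E S. \emph{Limit theory for U-statistics under clustered and weakly
dependent data}, 2026, arXiv:2608.18443.
\end{itemize}

\end{document}
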